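# The Minimax Regret of Learning a Gaussian Process Prior from Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well the Bayes predictor of an unknown Gaussian process prior can be learned from earlier tasks. We observe $n$ regression tasks with $m$ noisy examples each, and predict the last label of a new task from its other examples. The covariance kernel is arbitrary, subject to a bound on the expected squared Sobolev norm of order $\alpha>d/2$ of the sample paths on $[0,1]^d$. We prove that the minimax regret against the predictor that knows the kernel is of exact order
$$(m+n\,m^{\beta})^{-\beta},\qquad \beta=\frac{2\alpha}{2\alpha+d},$$
for all $n\ge0$ and $m\ge2$, with no logarithmic factors. In the worst case, an earlier task is therefore worth $m^\beta$ examples, and the single-task rate improves only when $n$ exceeds the order $m^{1-\beta}$. The lower bound holds for every predictor. The upper bound is attained by kernel ridge regression with a kernel selected by marginal likelihood.

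**Keywords:** kernel learning, Gaussian processes, meta-learning, empirical Bayes, minimax rates

## 1 Introduction

When a regression function is drawn from a centered Gaussian process with covariance $K$, the optimal predictor is kernel ridge regression (KRR) with the kernel $K$ (Rasmussen and Williams, 2006). The kernel is rarely known. If earlier tasks were drawn from the same prior, one can work in two stages: learn a kernel from those tasks, and then use it on the new one.

This scheme appears in several areas. First, it is a basic method of multi-task learning (Yu et al., 2005) and of pre-training for Bayesian optimization (Wang et al., 2024). Second, it is the standard way to reconstruct a sparsely observed curve in functional data analysis (Yao et al., 2005). Third, in-context learners trained on tasks from a Gaussian process aim at the same Bayes predictor (Müller et al., 2022).

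In each case the cost of not knowing the prior is the *regret*, the excess squared error over the Bayes predictor. This leads to the following question:

> *How small can the regret be after $n$ tasks with $m$ examples each?*

To our knowledge, its order was not known for a nonparametric class of kernels with unknown eigenfunctions. Learning-to-learn bounds contain a term $n^{-1/2}$ (Maurer, 2009; Denevi et al., 2018). Matching bounds for Gaussian priors assume that the covariance is known (Konobeev et al., 2021). Rates for estimating $K$ in $L^2$ (Cai and Yuan, 2010) concern a different loss, and we will see that they have a different order. We answer the question for all priors with Sobolev sample paths.

Algorithmically, Section 2 gives a two-stage learner. It discards candidate kernels that greatly underestimate the variance in some direction, and maximizes the marginal likelihood among the rest. It needs no knowledge of the input distribution beyond bounds on its density.

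Theoretically, Section 3 states matching upper and lower bounds, and Section 4 proves them. The rate has a simple interpretation. A task with $m$ examples can resolve $p\asymp m^{1-\beta}$ latent factors. To use them, the learner must estimate $p$ functions that share one smoothness budget. With $nm$ labels, this is as hard as one regression problem with $nm/p\asymp nm^\beta$ labels.

Section 5 discusses related work, and Section 6 concludes.

## 2 Learning the Kernel from Tasks

This section describes the model and the learner.

### 2.1 The Model

Let $H$ be the Sobolev space $H^\alpha([0,1]^d)$ with $\alpha>d/2$, and put
$$b=\frac{2\alpha}{d}>1,\qquad \beta=\frac b{1+b}.$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of Lebesgue $L^2$, and $|\cdot|$ for the Euclidean norm. Let $\Lambda=\sum_j\mu_j\,e_j\otimes e_j$ be the reproducing kernel of $H$. Here $(e_j)$ is an orthonormal basis of $L^2$, $\mu_1\ge\mu_2\ge\cdots$, and $\|g\|_H^2=\sum_j\langle g,e_j\rangle^2/\mu_j$.

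For $R>0$, the class of kernels is
$$\mathcal K=\Big\{K=\sum_{a\ge1}g_a\otimes g_a:\ \sum_a\|g_a\|_H^2\le R^2\Big\}.$$
These are the covariances of all centered Gaussian processes with $\mathbb E\|f\|_H^2\le R^2$. There is no condition on stationarity, rank or eigengaps.

Let $\nu$ be a distribution on $[0,1]^d$ whose density lies in $[1/\kappa,\kappa]$. A *task* consists of inputs $X=(x_1,\dots,x_m)$ and labels
$$y_a=f(x_a)+\varepsilon_a,\qquad f\sim\mathrm{GP}(0,K),\quad x_a\sim\nu,\quad \varepsilon_a\sim N(0,1),$$
where $f$, the inputs and the noise variables are independent. Any other known positive noise variance reduces to this case by rescaling.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $\alpha,d,R,\kappa$. Since $\Lambda$ is bounded, there is a constant $V$ with $1+K(x,x)\le V$ for all $x$ and all $K\in\mathcal K\cup\{\Lambda\}$. A positive semidefinite kernel satisfying this bound is called *admissible*.

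Write $K_X$ for the Gram matrix of $K$ on $X$. The KRR prediction of the last label is
$$h_K=K(x_m,X_{<m})\,(I+K_{X_{<m}})^{-1}y_{<m}.$$

### 2.2 The Learner

The learner receives $n$ independent tasks, computes a kernel $\widehat K$, and predicts $h_{\widehat K}$ on the new task. Set
$$p=\lceil m^{1/(1+b)}\rceil,\qquad q=p\,(n/p)^{1/(1+b)},\qquad J=\lceil\min\{q,m^{1/b}\}\rceil .$$
Let $A\ge2$ be a sufficiently large constant. If $n<Ap$, take $\widehat K=\Lambda/p$. Otherwise put $n_1=\lfloor n/2\rfloor$ and perform three steps. We write $K_{[J]}$ for the matrix $(\langle Ke_j,e_l\rangle)_{j,l\le J}$, viewing $K$ as an integral operator.

**Step 1 (candidates).** Partition $\mathcal K$ into the $e^{O(pq)}$ cells given by Proposition 5 below. Fix a finite ordered set $\mathcal A\subset\mathcal K$ such that every $K\in\mathcal K$ has some $K^*\in\mathcal A$ in its own cell with
$$K_{[J]}\preceq K^*_{[J]}+I/m. \tag{1}$$
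Such a set exists because the matrices $K_{[J]}$ form a bounded subset of a finite-dimensional space.

**Step 2 (screening).** For a task, let $\Phi=(e_j(x_a))\in\mathbb R^{m\times J}$. Call its inputs *regular* if the spectrum of $\Phi^\top\Phi/m$ lies in $[1/(2\kappa),2\kappa]$. Put $u=(\Phi^\top\Phi)^{-1}\Phi^\top y$ for regular inputs, and $u=0$ otherwise. Compute $u_1,\dots,u_{n_1}$ from the first $n_1$ tasks, and define
$$w_{K',E}(v)=v^\top\big(K'_{[J]}+E+3\kappa I/m\big)v .$$
A candidate $K'\in\mathcal A$ *passes* if there is a matrix $E\succeq0$ with $\operatorname{tr}E\le2\kappa^2R^2\mu_J$ such that
$$\#\{i\le n_1:(v^\top u_i)^2>16\,w_{K',E}(v)\}\le n_1/4\qquad\text{for every }v\in\mathbb R^J .$$
Form a set $\mathcal N$ by taking the first passing candidate from each cell that has one.

**Step 3 (selection).** Let $\widehat K$ maximize the marginal likelihood
$$\prod_{i>n_1}N\big(y^{(i)};0,\,I+K'_{X^{(i)}}\big)$$
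over $K'\in\mathcal N$. If $\mathcal N$ is empty, take $\widehat K=0$.

## 3 Generalization Properties of the Learned Kernel

### 3.1 Problem Settings and Notations

A predictor $\widehat h$ is any measurable, possibly randomized, function of the $n$ training tasks and of the data $(X,y_{<m})$ of a new independent task. Given this information, $h_K$ is the conditional mean of $y_m$. The regret is therefore
$$\mathrm{Reg}_K(\widehat h):=\mathbb E(\widehat h-y_m)^2-\mathbb E(h_K-y_m)^2=\mathbb E(\widehat h-h_K)^2 .$$
We use the abbreviation $r_{n,m}=(m+nm^\beta)^{-\beta}$. For $n\ge p$, the definitions give
$$p\le q\le n,\qquad p^{1+b}\asymp m,\qquad q^{1+b}=np^b,\qquad \frac{pq}{nm}\asymp q^{-b}\asymp r_{n,m}. \tag{2}$$
For $n\le Ap$, we have $r_{n,m}\asymp m^{-\beta}\asymp p/m$.

### 3.2 Definitions and Standard Facts

Let $K,K'$ be admissible kernels, and put $\Sigma=I+K_X$ and $\Sigma'=I+K'_X$. Let $\rho_1,\dots,\rho_m>0$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The Kullback–Leibler divergence and the Bhattacharyya distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ are
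$$D(X)=\frac12\sum_i(\rho_i-1-\log\rho_i),\qquad B(X)=\frac12\sum_i\log\frac{1+\rho_i}{2\sqrt{\rho_i}} .$$
The corresponding quantities for the laws of a whole task are
$$\mathcal D(K,K')=\mathbb E\,D(X),\qquad \mathcal B(K,K')=-\log\mathbb E\,e^{-B(X)} .$$

The summands of $D$ and $B$ are both quadratic near $\rho=1$ and logarithmic near $0$. As $\rho\to\infty$, the first is linear and the second is logarithmic. Hence, for any fixed $C_1\ge1$,
$$D\lesssim\max\{1,\rho_{\max}\}\,B,\qquad D\lesssim B+\sum_i(\rho_i-C_1)_+ , \tag{3}$$
where the second constant depends on $C_1$. We also always have $2D\le\operatorname{tr}\Sigma+\log\det\Sigma'\lesssim m$.

We use three standard properties of $H$ (Edmunds and Triebel, 1996; Runst and Sickel, 1996):

- **(S1)** $\mu_j\asymp j^{-b}$.
- **(S2)** $\|g^2\|_H\lesssim\|g\|_H^2$.
- **(S3)** $\|g\|_\infty\lesssim\|g\|^{1-1/b}\|g\|_H^{1/b}$.

Applying (S3) on the span of $e_1,\dots,e_J$ gives $\sum_{j\le J}e_j(x)^2\lesssim J$. The spectrum of $\mathbb E\,\Phi^\top\Phi/m$ lies in $[1/\kappa,\kappa]$, and $m/J\gtrsim m^{1-1/b}$. The matrix Chernoff inequality (Tropp, 2012) thus gives
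$$\mathbb P(X\text{ is not regular})\le2Je^{-cm/J}\lesssim1/m. \tag{4}$$

### 3.3 Main Results

**Theorem 1.** *For all $n\ge0$, $m\ge2$, $K\in\mathcal K$ and every $\nu$ as above, the learner of Section 2.2 satisfies*
$$\mathbb E\,\mathcal D(K,\widehat K)\le C\,m\,r_{n,m}\qquad\text{and}\qquad\mathrm{Reg}_K(h_{\widehat K})\le C\,r_{n,m}.$$

**Remark:** The proof uses only (S1)–(S3), so it applies to any reproducing kernel Hilbert space with these properties. Both $h_K$ and $h_{\widehat K}$ are linear in the labels of the new task. The bound on their difference in risk therefore also holds for a non-Gaussian new task with the same second moments.

**Theorem 2.** *For all $n\ge0$, $m\ge2$ and every $\nu$ as above, every predictor $\widehat h$, even one that knows $\nu$, satisfies*
$$\sup_{K\in\mathcal K}\mathrm{Reg}_K(\widehat h)\ge c\,r_{n,m}.$$

**Remark:** The minimax regret is thus of order
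$$\min\{m^{-\beta},\ n^{-\beta}m^{-\beta^2}\}.$$
For $d=\alpha=1$, this is $\min\{m^{-2/3},n^{-2/3}m^{-4/9}\}$. For small $\delta$, reaching regret $\delta m^{-\beta}$ takes $\Theta(m^{1-\beta}\delta^{-1/\beta})$ tasks. Together with Proposition 4 below, Theorem 2 also shows that the bound on $\mathcal D$ in Theorem 1 is optimal among estimators that return admissible kernels.

## 4 Framework of Proofs

The upper bound has three parts. We bound the regret on one label by a $1/m$ share of the divergence of a whole task. We then cover $\mathcal K$ in that divergence. Finally, we convert the usual guarantee of maximum likelihood, which controls $\mathcal B$, into a bound on $\mathcal D$. The proofs of Propositions 5–9 are in Appendix A.

### 4.1 Leave-One-Out Decomposition

Let $\Sigma,\Sigma'\succeq I$ be $m\times m$ matrices with diagonal entries at most $V$. Define $\rho_i,D,B$ as in Section 3.2, and put $L=\log\max\{2,\rho_{\max}\}$. Let $B_a$ and $L_a$ be the same quantities after coordinate $a$ is deleted. Let $h_a$ and $h'_a$ be the conditional means of $y_a$ given the other coordinates under $N(0,\Sigma)$ and $N(0,\Sigma')$.

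**Lemma 3.** *The following inequalities hold.*

1. *For $y\sim N(0,\Sigma)$, we have $\sum_a\mathbb E(h_a-h'_a)^2\le4V^2D$.*
2. *$0\le B-B_a\le\frac12\log V$ and $\sum_a(B-B_a)\le2VB$.*
3. *$L\ge L_a$ and $\sum_a(L-L_a)^2\le16V\,\mathbf 1\{\rho_{\max}>2\}$.*

**Proof.** Put $\Omega=\Sigma^{-1}$, $\Omega'=\Sigma'^{-1}$ and $M=\Sigma^{1/2}\Omega'\Sigma^{1/2}$. The eigenvalues of $M$ are the $\rho_i$. Since $\Omega'\preceq I$, we have $M\preceq\Sigma$, and hence $\Omega\preceq M^{-1}$. Also $\Omega\preceq I$. Computing the trace in an eigenbasis of $M$ shows that, for every function $F\ge0$,
$$\operatorname{tr}\big(\Omega F(M)\big)\le\sum_i\frac{F(\rho_i)}{\max\{1,\rho_i\}}. \tag{5}$$
The number $1/\Omega_{aa}$ is the conditional variance of $y_a$, so $\Omega_{aa}\in[1/V,1]$. The same holds for $\Omega'$ and for $\bar\Omega=((\Sigma+\Sigma')/2)^{-1}$.

*Part 1.* The identity $(\Omega y)_a=\Omega_{aa}(y_a-h_a)$ and its analogue for $\Omega'$ give
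$$((\Omega'-\Omega)y)_a=(\Omega'_{aa}-\Omega_{aa})(y_a-h_a)+\Omega'_{aa}(h_a-h'_a).$$
The two terms are orthogonal, because $h_a-h'_a$ depends only on the other coordinates. By (5),
$$\sum_a\mathbb E(h_a-h'_a)^2\le V^2\,\mathbb E|(\Omega'-\Omega)y|^2=V^2\operatorname{tr}\big(\Omega(M-I)^2\big)\le V^2\sum_i\frac{(\rho_i-1)^2}{\max\{1,\rho_i\}} .$$
To conclude, use $\rho-1-\log\rho=\int_1^\rho\frac{t-1}{t}\,dt\ge\frac{(\rho-1)^2}{2\max\{1,\rho\}}$.

*Part 2.* Data processing gives $B\ge B_a$. Write
$$B=\tfrac12\log\det\tfrac{\Sigma+\Sigma'}2-\tfrac14\log\det\Sigma-\tfrac14\log\det\Sigma' .$$
Cramer's rule then gives
$$B-B_a=\frac12\log\frac{\sqrt{\Omega_{aa}\Omega'_{aa}}}{\bar\Omega_{aa}}\le\frac12\log V .$$
Let $N=(\Omega+\Omega')/2-\bar\Omega$. Then $N=\Sigma^{-1/2}F(M)\Sigma^{-1/2}\succeq0$, where $F(\rho)=\frac{(\rho-1)^2}{2(1+\rho)}$. The arithmetic–geometric mean inequality and $\log(1+t)\le t$ give $B-B_a\le VN_{aa}/2$. Put $t_i=(\rho_i-1)/(\rho_i+1)$. By (5),
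$$\operatorname{tr}N\le\sum_it_i^2\le-\sum_i\log(1-t_i^2)=4B .$$

*Part 3.* Write $|w|_\Sigma^2=w^\top\Sigma w$, so that $\rho_{\max}=\max_{w\ne0}|w|_\Sigma^2/|w|_{\Sigma'}^2$. This shows that $L\ge L_a$, with equality if $\rho_{\max}\le2$.

Otherwise, take a maximizer $w$ with $|w|_{\Sigma'}=1$, so $|w|\le1$. Setting $w_a$ to zero changes each of the two norms by at most $\sqrt V|w_a|$. Therefore
$$e^{L/2}\le e^{L_a/2}(1+\sqrt V|w_a|)+\sqrt V|w_a|\le e^{L_a/2}(1+2\sqrt V|w_a|).$$
Thus $L-L_a\le4\sqrt V|w_a|$. Squaring and summing completes the proof. ∎

The examples of a task are exchangeable. After averaging over $X$, all terms of the sum in Part 1 are therefore equal. This proves the following reduction.

**Proposition 4.** *For admissible $K,K'$, we have $\mathrm{Reg}_K(h_{K'})\le4V^2\,\mathcal D(K,K')/m$.*

### 4.2 Estimate Approximation Error and Sample Error

The approximation error is governed by the following covering bound.

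**Proposition 5.** *For every real $q\ge1$, the class $\mathcal K$ has a partition into at most $e^{Cpq}$ cells such that $\mathcal D(K,K')\lesssim mq^{-b}$ whenever $K,K'$ lie in the same cell.*

For the sample error, we need to bound $\mathcal D$ by $\mathcal B$. One obstacle is that $\mathcal B$ discounts rare inputs on which the two models differ greatly. Parts 2 and 3 of Lemma 3 control these inputs.

**Proposition 6.** *For admissible $K,K'$, we have $\mathbb E B\lesssim\mathcal B(K,K')$. Moreover, there is a constant $c_0>0$ such that $\mathbb EB\le c_0$ implies $\mathcal D(K,K')\lesssim\mathbb EB$.*

A second obstacle is that underestimating one variance by a large factor $\rho$ costs order $\rho$ in $D$, but only order $\log\rho$ in $B$. The screening step removes such candidates.

**Proposition 7.** *Let $K\in\mathcal K$ and $n\ge Ap$. There is an event $\mathcal G$, determined by the first $n_1$ tasks, with $\mathbb P(\mathcal G^c)\le e^{-cn}$ and the following properties. On $\mathcal G$, the set $\mathcal N$ meets the cell of $K$, and every $K'\in\mathcal N$ satisfies*
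$$K_{[J]}\preceq C\big(K'_{[J]}+I/m\big)+E\quad\text{for some }E\succeq0\text{ with }\operatorname{tr}E\le CJ^{-b}. \tag{6}$$

**Proposition 8.** *If $K,K'\in\mathcal K$ satisfy (6), then $\mathcal D(K,K')\lesssim\mathcal B(K,K')+mq^{-b}$.*

When there are few tasks, a fixed kernel suffices.

**Proposition 9.** *For every $K\in\mathcal K$, we have $\mathcal D(K,\Lambda/p)\lesssim p$.*

### 4.3 Derive the Upper Bound

**Proof of Theorem 1.** The kernel $\widehat K$ is admissible and independent of the new task. By Proposition 4, it suffices to bound $\mathbb E\,\mathcal D(K,\widehat K)$. For $n<Ap$, Proposition 9 gives the required bound.

Let $n\ge Ap$ and $n_2=n-n_1$. Condition on the first $n_1$ tasks, and suppose that $\mathcal G$ holds. We use the standard likelihood argument of Barron and Cover (1991) and Zhang (2006).

Let $\ell(K')$ be the log-likelihood ratio of $K'$ to $K$ on the last $n_2$ tasks. For each fixed $K'$, the definition of $\mathcal B$ gives
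$$\mathbb E\exp\{\ell(K')/2+n_2\mathcal B(K,K')\}=1 .$$
Summing over $\mathcal N$ and applying Jensen's inequality yields
$$\mathbb E\big[\ell(\widehat K)/2+n_2\mathcal B(K,\widehat K)\big]\le\log|\mathcal N| .$$
Let $K^\circ\in\mathcal N$ lie in the cell of $K$. Then $\ell(\widehat K)\ge\ell(K^\circ)$ and $\mathbb E\,\ell(K^\circ)=-n_2\mathcal D(K,K^\circ)$. By Proposition 5 and (2),
$$\mathbb E\,\mathcal B(K,\widehat K)\le\frac{\log|\mathcal N|}{n_2}+\frac12\mathcal D(K,K^\circ)\lesssim\frac{pq}{n}+mq^{-b}\lesssim mq^{-b}.$$
Propositions 7 and 8 give the same bound for the conditional expectation of $\mathcal D(K,\widehat K)$.

Since $\mathcal D\lesssim m$ always, the event $\mathcal G^c$ contributes at most $Cme^{-cn}\lesssim mn^{-b}\le mq^{-b}$. The theorem follows from (2). ∎

### 4.4 Derive the Lower Bound

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that $\theta\in\mathbb R^p$ has independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$, and that we observe $N(G\theta,I)$ for a fixed matrix $G$. Then every estimator $\widehat t$ and every fixed vector $z$ satisfy
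$$|z|^4\le\mathbb E(\widehat t-z^\top\theta)^2\cdot z^\top(\pi^2I+G^\top G)z. \tag{7}$$

**Proof of Theorem 2.** A predictor may ignore tasks, and $r_{n,m}\asymp r_{p,m}$ for $n\le p$. We may therefore assume that $n\ge p$. We round $q$ up to an integer, which preserves (2) up to constants.

*Construction.* Place $p$ disjoint cubes of volume $\asymp1/p$ in the left half of $[0,1]^d$. Place $q$ disjoint cubes $Q_1,\dots,Q_q$ of volume $\asymp1/q$ in the right half. Rescale a fixed nonzero smooth bump, with values in $[0,1]$ and support inside the unit cube, to obtain functions $\varphi_1,\dots,\varphi_p$ and $\psi_1,\dots,\psi_q$ on these cubes.

Scaling for integer Sobolev orders, followed by interpolation, gives
$$\|\varphi_a\|_H^2\lesssim p^{b-1},\qquad\Big\|\sum_lt_l\psi_l\Big\|_H^2\lesssim q^b\quad\text{whenever }|t_l|\le1 .$$
For $\omega\in[-1,1]^{p\times q}$, define
$$g_a=\tau\varphi_a+\eta\sum_l\omega_{al}\psi_l,\qquad K_\omega=\sum_{a\le p}g_a\otimes g_a,\qquad\tau^2=\frac{c_1p}{m},\qquad\eta^2=\frac{c_2q}{nm}.$$
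By (2), $\sum_a\|g_a\|_H^2\lesssim c_1+c_2$. Fix $c_1\le1$ so small that $K_\omega\in\mathcal K$ whenever $c_2\le c_1$. In Steps 1–3 below, the implied constants do not depend on $c_1$ or $c_2$.

Draw the entries of $\omega$ independently from the density used in (7). Represent the function of task $i$ as $f_i=\sum_a\xi_{ia}g_a$ with $\xi_i\sim N(0,I_p)$, where $i=0$ denotes the new task. It suffices to bound the regret averaged over $\omega$.

Condition on the query point being $x\in Q_l$, and let $\theta$ be the $l$th column of $\omega$. Then $f_0(x)=\eta\psi_l(x)\theta^\top\xi_0$. Let $Z$ be the conditional mean of $\xi_0$ given $\omega$, the inputs of the new task, and its observed labels outside $Q_l$. Neither those labels nor the formula for $Z$ involves $\theta$. Put
$$h^-=\eta\psi_l(x)\,\theta^\top Z .$$
This is the Bayes prediction that ignores the labels in $Q_l$. Let $N_l$ be the number of labeled points of the new task in $Q_l$, so that $\mathbb EN_l\lesssim m/q$.

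*Step 1: $h^-$ is close to $h_{K_\omega}$.* Condition on $\omega$, the inputs and the labels outside $Q_l$. The $N_l$ remaining labels have covariance $\succeq I$. By Cauchy–Schwarz, the covariance of each of them with $f_0(x)$ is at most $p\eta^2\psi_l(x)$ in absolute value. Gaussian conditioning gives
$$\mathbb E(h_{K_\omega}-h^-)^2\le\mathbb EN_l\cdot(p\eta^2)^2\psi_l(x)^2\lesssim c_2\,p\eta^2\psi_l(x)^2, \tag{8}$$
because $mp\eta^2/q=c_2p/n\le c_2$.

*Step 2: $Z$ is large.* Put $s_a=\tau^2\sum_{j<m}\varphi_a(x_j)^2$. The $\varphi_a$ have disjoint supports. Given the inputs, the conditional mean of $\xi_{0a}$ based on the labels in the left half therefore has variance $s_a/(1+s_a)$.

Since $m\ge2$ and $p\le m$, we have $\mathbb Es_a\asymp c_1$ and $\mathbb Es_a^2\le(\mathbb Es_a)^2+\tau^2\mathbb Es_a\lesssim c_1^2$. Jensen's inequality and Cauchy–Schwarz give
$$p\ge\mathbb E|Z|^2\ge\sum_a\mathbb E\frac{s_a}{1+s_a}\ge\sum_a\frac{(\mathbb Es_a)^2}{\mathbb E[s_a(1+s_a)]}\gtrsim c_1p. \tag{9}$$

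*Step 3: $\theta^\top Z$ is hard to estimate.* Reveal all inputs, all vectors $\xi_i$, the other columns of $\omega$, and all observed labels outside $Q_l$. This fixes $Z$ and leaves the law of $\theta$ unchanged. The remaining observed labels follow $N(G\theta,I)$, where
$$G^\top G=\eta^2\sum_{i,j}\psi_l(x_{ij})^2\,\xi_i\xi_i^\top$$
and the sum runs over labeled points.

The inputs and the vectors $\xi_i$ of the training tasks are independent of $Z$. They contribute at most $C\eta^2(nm/q)\,\mathbb E|Z|^2\lesssim p$ to $\mathbb E|GZ|^2$.

Given the inputs, both $\mathbb E|\xi_0|^4$ and $\mathbb E|Z|^4$ are at most $3p^2$. The new task thus contributes at most $3\eta^2p^2\,\mathbb EN_l\lesssim p^2/n\le p$.

Apply (7) conditionally, take square roots, and average using Cauchy–Schwarz. With (9), this gives
$$\mathbb E(\widehat h-h^-)^2\ge\eta^2\psi_l(x)^2\,\frac{(\mathbb E|Z|^2)^2}{\pi^2\mathbb E|Z|^2+\mathbb E|GZ|^2}\gtrsim c_1^2\,p\eta^2\psi_l(x)^2. \tag{10}$$

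*Conclusion.* We have
$$\mathbb E(\widehat h-h_{K_\omega})^2\ge\tfrac12\mathbb E(\widehat h-h^-)^2-\mathbb E(h_{K_\omega}-h^-)^2 .$$
Choose $c_2$ to be a sufficiently small multiple of $c_1^2$. By (8) and (10), the right side is at least $c\,p\eta^2\psi_l(x)^2$. Finally, integrate over $x$ and use $\sum_l\int\psi_l^2\,d\nu\asymp1$. The average regret is at least of order $p\eta^2\asymp pq/(nm)\asymp r_{n,m}$. ∎

## 5 Discussion

The closest statistical literature concerns covariance estimation from functional data. Yao et al. (2005) prove consistency of the plug-in predictor. For $d=1$, Cai and Yuan (2010) estimate $K$ with squared $L^2$ error of order $(nm)^{-\beta}+n^{-1}$, up to a logarithm. Further results include Wang et al. (2022), Gupta and Sriperumbudur (2026), and Yan and Yao (2026). Chang and Hu (2026) use positivity and trace bounds to remove logarithmic factors, and Proposition 5 also relies on these two properties.

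These $L^2$ rates do not describe the regret. At $n\asymp m^{1-\beta}$, the regret is of smaller order than $1/n$. For $n\ge m^{1-\beta}$, it exceeds $(nm)^{-\beta}$ by a factor of order $m^{\beta(1-\beta)}$.

In learning to learn, Maurer (2009) and Denevi et al. (2018) learn a feature map for ridge regression without Gaussian assumptions. Their bounds have an $n^{-1/2}$ term. In the Gaussian model, Theorem 1 gives $n^{-\beta}m^{-\beta^2}$ with $\beta>1/2$. Konobeev et al. (2021) prove matching bounds for a finite-dimensional Gaussian prior with known covariance, and treat an unknown covariance by an EM algorithm. Tripuraneni et al. (2021) and Cai et al. (2026) study a shared subspace of given dimension. In our problem no dimension is given, and the least favorable one grows with $m$.

For nonparametric in-context learning, Kim et al. (2024) show that pre-trained transformers can attain the single-task minimax rate. Our results concern the finer distance to the Bayes predictor, and Theorem 2 applies to any such learner.

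Bounding empirical Bayes regret by a divergence between marginal laws is an idea of Jiang and Zhang (2009), developed for scalar normal means. Polyanskiy and Wu (2021) study sharp regret bounds in scalar models. Proposition 4 is a bound of this type that gains a factor $1/m$. The screening step follows the minimum-distance idea of Yatracos (1985). Proposition 6 uses the entropy method for self-bounding functions (Boucheron et al., 2013).

## 6 Conclusion

We have shown that the minimax regret of learning a centered Gaussian process prior with Sobolev paths is of order $(m+nm^\beta)^{-\beta}$. Learning a kernel and then running KRR is optimal up to constants among all predictors. The result is statistical: our learner uses $\alpha,R,\kappa$ and the noise variance, and it searches a set of at least exponential size. We do not address adaptation or polynomial running time.

## Appendix A. Proofs

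### A.1 Proof of Proposition 5

*An ellipsoid bound.* Let $r\ge1$ be an integer and let $s\ge1$. Consider the $r$-tuples of functions with $\sum_{a\le r}\|g_a\|_H^2\le R^2$. We claim that they can be partitioned into $e^{O(rs)}$ sets, within each of which
$$\sum_a\|g_a-g'_a\|^2\lesssim s^{-b}.$$
We call this the partition at resolution $s$.

To prove the claim, we may assume that $s$ is an integer. Keeping the first $s$ coefficients of each function incurs a total squared error of at most $\delta^2:=R^2\mu_s$. These coefficients lie in an ellipsoid in $\mathbb R^{rs}$ with semi-axes $R\sqrt{\mu_j}\ge\delta$, each repeated $r$ times. A volume comparison gives a $\delta$-net of size at most $\prod_{j\le s}(3\sqrt{\mu_j/\mu_s})^r$. This is $e^{O(rs)}$ by (S1) and $\sum_{j\le s}\log(s/j)\le s$. The claim follows, and it holds equally for any other constant radius.

*The cells.* For each $K\in\mathcal K$, fix an eigenexpansion $K=\sum_ag_a\otimes g_a$. The $g_a$ are orthogonal in $L^2$, and $\lambda_a=\|g_a\|^2$ is nonincreasing; we pad with zeros if necessary. The quantity
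$$\sum_a\|g_a\|_H^2=\sum_j\langle Ke_j,e_j\rangle/\mu_j$$
does not depend on the expansion, so it is at most $R^2$. Ky Fan's principle gives
$$\sum_{a>r}\lambda_a\le\sum_{j>r}\langle Ke_j,e_j\rangle\le R^2\mu_r .$$
Hence $\lambda_r\lesssim r^{-1-b}$.

Let $G_0=(g_a)_{a\le p}$, and let $G_l=(g_a)_{2^{l-1}p<a\le2^lp}$ for $l\ge1$. We view these as operators from Euclidean space to $L^2$. Then
$$\|G_l\|_{\rm op}^2\lesssim2^{-l(1+b)}/m\qquad(l\ge1).$$
Put $T=\sum_{l\ge1}G_lG_l^*$ and $t(x)=T(x,x)$. By (S2), $\|t\|_H\lesssim1$.

Set $q_l=q\,2^{-l(1+1/(2b))}$. The cell of $K$ is specified by the following data:

- the set containing $G_l$ at resolution $q_l$, for each $l\ge0$ with $q_l\ge1$;
- the set containing $t$ at resolution $q$.

The logarithm of the number of cells is at most $C(q+\sum_l2^lpq_l)\lesssim pq$.

*Diameter of a cell.* Let $K,K'$ share a cell. Then $\|t-t'\|^2\lesssim q^{-b}$, and $\|G_l-G'_l\|_{\rm HS}^2\lesssim q_l^{-b}$ for every $l$. When $q_l<1$, the latter holds because its left side is bounded. Therefore
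$$\|T-T'\|_{\rm HS}\le\sum_{l\ge1}\big(\|G_l\|_{\rm op}+\|G'_l\|_{\rm op}\big)\|G_l-G'_l\|_{\rm HS}\lesssim m^{-1/2}q^{-b/2}\sum_{l\ge1}2^{-l/4}.$$

For matrices $S,S'\succeq I$, put $\Delta=S-S'$. The sum of the two Kullback–Leibler divergences between $N(0,S)$ and $N(0,S')$ equals
$$\tfrac12\operatorname{tr}(S'^{-1}\Delta S^{-1}\Delta)\le\tfrac12\|\Delta\|_F^2 .$$
Given $X$, generate $y$ by drawing $\xi\sim N(0,I_p)$ and then $y\sim N(G_0(X)\xi,\,I+T_X)$. Do the same for $K'$. Revealing $\xi$ can only increase the divergence, so
$$2D(X)\le\|G_0(X)-G'_0(X)\|_F^2+\|T_X-T'_X\|_F^2 .$$
Take expectations, treating the off-diagonal and diagonal entries separately. We obtain
$$\mathcal D(K,K')\lesssim m\|G_0-G'_0\|_{\rm HS}^2+m^2\|T-T'\|_{\rm HS}^2+m\|t-t'\|^2\lesssim mq^{-b}.\qquad∎$$

### A.2 Proof of Proposition 6

Write $\operatorname{Ent}F=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. Let $Y$ be a bounded function of independent variables, and let $Y_a$ be a bounded function that does not depend on the $a$th variable. For every real $\lambda$, Theorem 6.6 of Boucheron et al. (2013) states that
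$$\operatorname{Ent}(e^{\lambda Y})\le\sum_a\mathbb E\big[e^{\lambda Y}\phi(-\lambda(Y-Y_a))\big],\qquad\phi(t)=e^t-t-1. \tag{11}$$

*First claim.* For $0<\lambda\le1$, Lemma 3(2) gives $\phi(\lambda(B-B_a))\lesssim\lambda^2(B-B_a)$. Using that lemma again in (11), we get
$$\operatorname{Ent}(e^{-\lambda B})\le C\lambda^2\,\mathbb E[Be^{-\lambda B}].$$
With $\Psi(\lambda)=-\log\mathbb Ee^{-\lambda B}$, this reads $\Psi-\lambda\Psi'\le C\lambda^2\Psi'$. Hence $(C+1/\lambda)\Psi(\lambda)$ is nondecreasing. Its limit at $0$ is $\mathbb EB$, so $\mathbb EB\le(C+1)\mathcal B(K,K')$.

*Second claim.* Let $U=\{\rho_{\max}>2\}$. On this event $B\ge c$, so $\mathbb P(U)\lesssim\mathbb EB$. Put $F=e^{2L}=\max\{2,\rho_{\max}\}^2$. Since $\phi(-t)\le t^2/2$ for $t\ge0$, Lemma 3(3) and (11) give
$$\operatorname{Ent}F\le32V\,\mathbb E[F\mathbf 1_U].$$
Apply the entropy inequality $\mathbb E[FW]\le\operatorname{Ent}F+\mathbb EF\log\mathbb Ee^W$ with $W=(32V+1)\mathbf 1_U$. It yields
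$$\mathbb E[F\mathbf 1_U]\le e^{32V+1}\,\mathbb P(U)\,\big(4+\mathbb E[F\mathbf 1_U]\big).$$
If $\mathbb EB\le c_0$ and $c_0$ is small enough, the last term can be absorbed into the left side. Thus $\mathbb E[F\mathbf 1_U]\lesssim\mathbb EB$.

By the Efron–Stein inequality and Lemma 3(2),
$$\operatorname{Var}B\le\sum_a\mathbb E(B-B_a)^2\lesssim\mathbb EB .$$
Hence $\mathbb EB^2\lesssim\mathbb EB$. The first inequality in (3) gives $D\lesssim B+F\mathbf 1_U+B^2$. Taking expectations proves the claim. ∎

### A.3 Proof of Proposition 7

The sets $\{u:|v^\top u|>t\}$ have VC dimension $O(J)$. Let $\mathcal G$ be the event that all their empirical frequencies on $u_1,\dots,u_{n_1}$ are within $1/8$ of their probabilities.

The expected largest deviation is $O(\sqrt{J/n_1})$ (Vershynin, 2018, Theorem 8.3.23). Since $J/n\le2q/n\le2A^{-\beta}$, this is at most $1/16$ for large $A$. The bounded differences inequality then gives $\mathbb P(\mathcal G^c)\le e^{-cn}$.

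Let $f_{[J]}\sim N(0,K_{[J]})$ be the vector of the first $J$ coefficients of $f$, and let $f^\perp$ be the remaining part of $f$. Then $\mathbb E|f^\perp(X)|^2\le\kappa mR^2\mu_J$. On regular inputs,
$$u=f_{[J]}+\zeta,\qquad\zeta=(\Phi^\top\Phi)^{-1}\Phi^\top\big(\varepsilon+f^\perp(X)\big),$$
and $\|(\Phi^\top\Phi)^{-1}\Phi^\top\|_{\rm op}^2\le2\kappa/m$. Set $\zeta=0$ on other inputs. Since the noise is centered and independent of $f$,
$$\mathbb E\zeta\zeta^\top\preceq2\kappa I/m+E_0\quad\text{for some }E_0\succeq0\text{ with }\operatorname{tr}E_0\le2\kappa^2R^2\mu_J .$$

*The cell of $K$ survives.* Take $K^*$ from (1). We always have $|v^\top u|\le|v^\top f_{[J]}|+|v^\top\zeta|$, so $\mathbb E(v^\top u)^2\le2w_{K^*,E_0}(v)$. By Markov's inequality, the threshold in Step 2 is exceeded with probability at most $1/8$. Hence $K^*$ passes on $\mathcal G$.

*Every survivor satisfies (6).* Suppose that $\mathcal G$ holds and that $K'$ passes with a matrix $E'$. Fix $v\neq0$ and put $w=w_{K',E'+E_0}(v)$. For a fresh task,
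$$\mathbb P(|v^\top u|>4\sqrt w)\le\tfrac38,\qquad\mathbb P(|v^\top\zeta|>4\sqrt w)\le\tfrac1{16}.$$
By (4), the inputs fail to be regular with probability at most $1/16$ once $m$ exceeds a constant $m_0$. In that case $\mathbb P(|v^\top f_{[J]}|>8\sqrt w)\le1/2$. The median of $|N(0,1)|$ exceeds $2/3$, so $v^\top K_{[J]}v\le144w$. This is (6) with $E=144(E'+E_0)$.

For $m\le m_0$, (6) follows directly from $K_{[J]}\preceq R^2\mu_1I$. ∎

### A.4 Proof of Proposition 8

Let $K^\perp$ be the covariance of $f^\perp$, and define $K'^\perp$ in the same way. Both $\mathbb E\operatorname{tr}K_X^\perp$ and $\mathbb E\operatorname{tr}K_X'^\perp$ are $O(mJ^{-b})$. The inequality $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$ gives
$$K_X\preceq2\Phi K_{[J]}\Phi^\top+2K^\perp_X,\qquad\Phi K'_{[J]}\Phi^\top\preceq2K'_X+2K'^\perp_X .$$
On regular inputs, $\Phi\Phi^\top/m\preceq2\kappa I$. Combining these inequalities with (6), we obtain on regular inputs
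$$\Sigma\preceq C_1\Sigma'+W,\qquad W=C\big(K^\perp_X+K'^\perp_X+\Phi E\Phi^\top\big)\succeq0 .$$
Moreover, $\mathbb E\operatorname{tr}W\lesssim mJ^{-b}\le1+mq^{-b}$.

Conjugate by $\Sigma'^{-1/2}$. Monotonicity of eigenvalues and $\Sigma'\succeq I$ give $\sum_i(\rho_i-C_1)_+\le\operatorname{tr}W$. Use (3) on regular inputs, and use $D\lesssim m$ with (4) on the others. This yields
$$\mathcal D(K,K')\lesssim\mathbb EB+1+mq^{-b}.$$
If $\mathbb EB>c_0$, the term $1$ is absorbed into $\mathbb EB$. If $\mathbb EB\le c_0$, Proposition 6 gives $\mathcal D(K,K')\lesssim\mathbb EB$ directly. In both cases we finish with $\mathbb EB\lesssim\mathcal B(K,K')$. ∎

### A.5 Proof of Proposition 9

Let $\Sigma'=I+\Lambda_X/p$. Since $\Sigma,\Sigma'\succeq I$,
$$2D\le\operatorname{tr}(\Sigma'^{-1}K_X)+\log\det\Sigma' .$$
For $g\in H$, the reproducing property gives
$$g(X)g(X)^\top\preceq\|g\|_H^2\Lambda_X\preceq p\|g\|_H^2\Sigma' .$$
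Hence $g(X)^\top\Sigma'^{-1}g(X)\le p\|g\|_H^2$. Summing over the components $g_a$ of $K$ bounds the trace by $pR^2$.

For the determinant, first truncate the expansion of $\Lambda$. Apply Sylvester's identity and the concavity of $\log\det$, and then pass to the limit. Since $m/p\le p^b$ and $b>1$,
$$\mathbb E\log\det\Sigma'\le\sum_j\log\Big(1+\frac{\kappa m\mu_j}{p}\Big)\le\sum_j\log\big(1+C(p/j)^b\big)\lesssim p.\qquad∎$$
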